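# Bauer–Fike Exponents for Multiparameter Eigenvalue Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a one-parameter pencil with a full set of simple finite eigenvalues, the forward error of every approximate eigenvalue is at most its backward error times the largest condition number $K$, up to a factor that depends only on the size. Vermeersch, De, and De Moor recently introduced backward errors, condition numbers, and pseudospectra for rectangular multiparameter eigenvalue problems. We show that the uniform bound fails for these problems, and we determine which power of $K$ is needed instead when there are two parameters or two columns. We consider linear problems with $\ell$ columns and $m$ parameters that have the generic number of eigenvalues, all simple. The coefficients of the parameters have norm at most one, and errors are absolute. The sharp power is $K^{2-1/\ell}$ for $m=2$, and $K^2$ for $\ell=2$ and $m\ge3$. For $\ell,m\ge3$, we place the exponent between $2$ and $m$ but do not determine it. For coupled square problems under the same assumptions, the exponent is at most $m$ and equals $m$ for suitable matrix sizes.

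## 1 Introduction

A condition number describes infinitesimal perturbations, but it is used to judge finite ones. With several parameters, the difference can matter even at machine precision.

**Example 1.** For $0<s\le1$, let
$$
\mathcal C_s(\lambda)=\begin{bmatrix}s\lambda_1&(\lambda_3-3s)/2\\ \lambda_2&-s\lambda_1\\ \lambda_3&-\lambda_2\\ s(\lambda_3-s)&0\end{bmatrix}.
$$
The eigenvalues are $(0,0,3s)$ and $(\zeta,s\zeta^2,s)$ with $\zeta^3=1$. They are simple and at least a unit distance apart. To first order, a constant perturbation $E$ moves each of them by at most $3\|E\|/s$ (see Example 3).

Now subtract $1.4s^2$ from the bottom left entry. Then $(0.6,\,1.2s,\,2.4s)$ becomes an eigenvalue, with eigenvector $(1,2)^{\mathrm T}$. For $s=10^{-8}$, the first-order estimate is below $5\cdot10^{-8}$, while the new eigenvalue lies at distance at least $0.4$ from the original spectrum.

The Bauer–Fike theorem excludes such behavior for one parameter. *The goal of this paper is to determine how far the condition numbers of a multiparameter problem control its pseudospectrum beyond first order.*

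### 1.1 Rectangular multiparameter eigenvalue problems

Unmarked norms are Euclidean or spectral norms.

**Definition 1.** Let $k=\ell+m-1$ and $A_0,\dots,A_m\in\mathbb C^{k\times\ell}$. The *rectangular multiparameter eigenvalue problem (rMEP)* asks for $\lambda\in\mathbb C^m$ and $z\ne0$ with
$$
\mathcal A(\lambda)z=(A_0+\lambda_1A_1+\dots+\lambda_mA_m)z=0 .
$$
The set of eigenvalues $\lambda$ is denoted by $\Lambda$.

We write $J(z)=[A_1z\ \cdots\ A_mz]$ and $N=\binom km$. Suppose that $\mathcal A(\lambda^\circ)$ has rank $\ell-1$. Let $z^\circ$ be a unit null vector, and let the columns of $Y\in\mathbb C^{k\times m}$ be an orthonormal basis of the left null space. The *auxiliary matrix* of [13] is $B=Y^{\mathrm H}J(z^\circ)$.

**Definition 2.** An eigenvalue is *simple* if the rank there is $\ell-1$ and $B$ is nonsingular. An rMEP is *nondegenerate* if it has $N$ distinct simple eigenvalues $\lambda_{(1)},\dots,\lambda_{(N)}$. It is *normalized* if $\|A_a\|\le1$ for $a=1,\dots,m$.

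Generic rMEPs are nondegenerate: they have $N$ algebraically simple eigenvalues [6, 10], and these are simple in the above sense [9, Corollary 2.2].

For a nondegenerate rMEP, let $z_i$, $Y_i$, and $B_i$ belong to $\lambda_{(i)}$, and put
$$
G_i=B_i^{-1}Y_i^{\mathrm H},\qquad K=\max_i\|B_i^{-1}\|=\max_i\|G_i\| .
$$
The matrix $G_i$ is characterized by $G_i\mathcal A(\lambda_{(i)})=0$ and $G_iJ(z_i)=I$. A normalized problem has $K\ge1$, because the columns of $B_i$ have norm at most one.

**Remark 1.** At an eigenpair $(\lambda^\circ,z^\circ)$, consider the linearized equation
$$
J(z^\circ)\delta+\mathcal A(\lambda^\circ)w=f. \tag{1}
$$
The eigenvalue is simple if and only if $f=0$ forces $\delta=0$ and $w\in\operatorname{span}(z^\circ)$. In that case (1) is solvable for every $f$, and $\delta=B^{-1}Y^{\mathrm H}f$.

### 1.2 Condition numbers, pseudospectra, and inclusion theorems

Vermeersch, De, and De Moor [13] express the backward error of $\lambda$ as $\sigma_{\min}(\mathcal A(\lambda))/\gamma$ and the absolute condition number as $\gamma\|B^{-1}\|$. Here $\gamma=\|E_0\|+\sum_a|\lambda_a|\,\|E_a\|$, and the matrices $E_a$ weight the perturbations of the coefficients. Their $\epsilon$-pseudospectrum is the set of points with backward error at most $\epsilon$. We take $\gamma=1$, which corresponds to perturbing $A_0$. Appendix B treats the absolute and relative weights of [13].

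**Definition 3.** The *Bauer–Fike constant* of a nondegenerate rMEP is
$$
\beta=\sup_{\lambda\notin\Lambda}\frac{\operatorname{dist}(\lambda,\Lambda)}{\sigma_{\min}(\mathcal A(\lambda))}.
$$
The *Bauer–Fike exponent* $\alpha(\ell,m)$ is the infimum of all $p$ for which some constant $C(\ell,m,p)$ gives $\beta\le CK^p$ for every normalized nondegenerate rMEP of this format.

Thus $\beta$ is the least number for which every $\epsilon$-pseudospectrum lies within $\beta\epsilon$ of the spectrum. For $m=1$, the Bauer–Fike theorem with individual condition numbers gives $\beta\le\ell K$, whatever the gaps between the eigenvalues [2], [12, Section 52].

In [13], condition numbers and pseudospectra are presented as local and global descriptions of the same sensitivity, but no uniform inequality between them is given. The corresponding notions for coupled square problems are due to Hochstenbach and Plestenjak [7].

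The closest work to ours concerns algorithms. Noferini and Townsend [8] showed that resultant methods replace the norm of an inverse Jacobian by its determinant. Graf and Townsend [5, Theorem 5.2] showed that the operator determinant method has condition number proportional to $1/|\det B|$, which can be as large as $K^m$. Those losses are caused by a reformulation. The losses below belong to the original problem.

### 1.3 Outline and contributions

Section 2 gives an *inclusion theorem for every format*. Section 3 determines the *exact exponent for two parameters*. Section 4 proves a *quadratic lower bound for three or more parameters* and shows that it is *exact for two columns*. For normalized nondegenerate rMEPs, the results are as follows.

| format | upper bound on $\beta$ | exponent |
|---|---|---|
| $m=2$ | $6N\,K^{2-1/\ell}$ | $\alpha=2-1/\ell$ |
| $\ell=2$, $m\ge3$ | $4m^{3/2}K^2$ | $\alpha=2$ |
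| $\ell\ge3$, $m\ge3$ | $\sqrt m\,N\,K^m$ | $2\le\alpha\le m$ |

Section 5 shows that *coupled square problems can attain the exponent $m$*, and Section 6 concludes. Appendix A supplies an induction step, and Appendix B deals with other perturbation weights.

## 2 A determinant bound

The following lemma restates the biorthogonality of eigenvectors with respect to the operator determinant [1], in the compressed form used for rMEPs in [6, Section 3.1]. See [3] for a symmetric version. We include a direct proof.

**Lemma 1.** For a nondegenerate rMEP, let $p_i(z)=\det(G_iJ(z))$. Every homogeneous polynomial $q$ of degree $m$ on $\mathbb C^\ell$ satisfies
$$
q(z)=\sum_{i=1}^Nq(z_i)\,p_i(z). \tag{2}
$$
Consequently:

1. $\sum_i|p_i(z)|\ge1$ for every unit vector $z$;
2. $J(z)$ has full column rank for every $z\neq0$;
3. there are no eigenvalues besides $\lambda_{(1)},\dots,\lambda_{(N)}$.

*Proof.* Since $G_i\mathcal A(\lambda_{(i)})=0$, we have for all $\lambda$ and $z$
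$$
G_i\mathcal A(\lambda)z=G_iJ(z)\,(\lambda-\lambda_{(i)}). \tag{3}
$$
Inserting $(\lambda_{(j)},z_j)$ shows that $p_i(z_j)=0$ for $j\ne i$, while $p_i(z_i)=1$. The forms of degree $m$ in $\ell$ variables have dimension $N$. Hence the $p_i$ form a basis, and (2) follows.

For a unit vector $z$, apply (2) to $q(x)=(z^{\mathrm H}x)^m$ to obtain the first consequence. The second follows because some $p_i(z)$ is nonzero. By (3), an eigenvector of any further eigenvalue would make all $p_i$ vanish, which proves the third. ∎

**Theorem 1.** For a normalized nondegenerate rMEP and $\lambda\notin\Lambda$,
$$
\frac1{\sigma_{\min}(\mathcal A(\lambda))}\le\sum_{i=1}^N\frac1{|\det B_i|\,\|\lambda-\lambda_{(i)}\|_\infty}.
$$
In particular, $\beta\le\sqrt m\,NK^m$.

*Proof.* Choose a unit vector $z$ for which $r=\mathcal A(\lambda)z$ has minimal norm. The matrix $H_i=Y_i^{\mathrm H}J(z)$ has columns of norm at most one and satisfies $H_i(\lambda-\lambda_{(i)})=Y_i^{\mathrm H}r$. Cramer's rule and Hadamard's inequality give
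$$
|\det H_i|\,\|\lambda-\lambda_{(i)}\|_\infty\le\|r\| .
$$
Since $p_i(z)=\det H_i/\det B_i$, the first claim follows from $\sum_i|p_i(z)|\ge1$. The second follows from $1/|\det B_i|\le K^m$. ∎

For $m=1$, this is the classical resolvent bound.

## 3 Two parameters

We first lower the exponent in Theorem 1 from $2$ to $2-1/\ell$, and then show that it cannot be lowered further.

### 3.1 Upper bound

**Theorem 2.** For a normalized nondegenerate rMEP with $m=2$ and $\lambda\notin\Lambda$,
$$
\frac1{\sigma_{\min}(\mathcal A(\lambda))}\le4\sqrt2\,K^{2-1/\ell}\sum_{i=1}^N\frac1{\|\lambda-\lambda_{(i)}\|}.
$$
In particular, $\beta\le6NK^{2-1/\ell}$.

*Proof.* We (i) construct an $\ell\times\ell$ matrix that will have $1/\sigma_{\min}$ as an eigenvalue, (ii) compute the traces of its powers, (iii) bound its eigenvalues, and (iv) average over coordinate systems.

In (i)–(iii), we assume that $\lambda_1$ differs from the first coordinate $\lambda_{(i),1}$ of every eigenvalue. In place of normalization, we use only $\|A_2\|\le\sqrt2$ and $K\ge1$. Put $\varphi_i=1/(\lambda_1-\lambda_{(i),1})$ and $\Phi=\sum_i|\varphi_i|$.

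(i) For $u\in\mathbb C^{k}$ and $v\in\mathbb C^\ell$, define a matrix $S$ and a vector $w$ by
$$
Sx=\sum_i\varphi_i\,(v^{\mathrm H}z_i)\det[\,G_iu\ \ G_iA_2x\,]\,z_i,\qquad w=\sum_i\varphi_i\,(e_1^{\mathrm T}G_iu)\,z_i .
$$
Suppose that $\mathcal A(\lambda_1,\mu)x=u$ for some $\mu\in\mathbb C$. By (3),
$$
G_iu=(\lambda_1-\lambda_{(i),1})\,G_iA_1x+(\mu-\lambda_{(i),2})\,G_iA_2x ,
$$
so $\varphi_i\det[G_iu\ \ G_iA_2x]=p_i(x)$. Applying (2) to the components of $x\mapsto(v^{\mathrm H}x)x$ gives
$$
Sx=(v^{\mathrm H}x)\,x. \tag{4}
$$

(ii) We claim that
$$
\operatorname{tr}S^n=v^{\mathrm H}S^{n-1}w\qquad(n\ge1). \tag{5}
$$
For $n=1$, this follows from $G_iA_2z_i=e_2$.

By Lemma 1, the $(\ell+1)\times\ell$ pencil $\mu\mapsto\mathcal A(\lambda_1,\mu)$ has full column rank for every $\mu$, and so does its leading coefficient $A_2$. Its Kronecker form [4] is therefore a single singular block. In other words, in suitable bases it is multiplication by $t-\mu$, from polynomials in $t$ of degree less than $\ell$ to polynomials of degree at most $\ell$.

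In these bases, a generic $u$ has $\ell$ distinct roots $\mu_j$. The vectors $x_j=u/(t-\mu_j)$ form a basis, do not depend on $v$, and satisfy $\mathcal A(\lambda_1,\mu_j)x_j=u$. By (4), they are eigenvectors of $S$ with eigenvalues $v^{\mathrm H}x_j$. The case $n=1$ now gives $v^{\mathrm H}w=\sum_jv^{\mathrm H}x_j$ for all $v$, so $w=\sum_jx_j$. Both sides of (5) therefore equal $\sum_j(v^{\mathrm H}x_j)^n$. By continuity, (5) holds for all $u$.

(iii) Take unit vectors $u$ and $v$ with $\mathcal A(\lambda)v=\sigma u$, where $\sigma=\sigma_{\min}(\mathcal A(\lambda))$. With $x=v/\sigma$, equation (4) shows that $1/\sigma$ is an eigenvalue of $S$.

We have $\|S\|\le\sqrt2K^2\Phi$, whereas $\|w\|\le K\Phi$ contains only one factor $K$. With $R=\sqrt2\,\Phi K^{2-1/\ell}$, equation (5) yields
$$
|\operatorname{tr}S^n|\le(\sqrt2\,\Phi)^nK^{2n-1}\le R^n\qquad(1\le n\le\ell).
$$
Let $\sum_{n=0}^\ell c_nt^{\ell-n}$, with $c_0=1$, be the characteristic polynomial of $S$. Newton's identities $nc_n=-\sum_{j=1}^nc_{n-j}\operatorname{tr}S^j$ give $|c_n|\le R^n$ by induction. Every root then has modulus less than $2R$. Hence
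$$
1/\sigma\le2\sqrt2\,K^{2-1/\ell}\,\Phi .
$$

(iv) Let $U$ be a unitary $2\times2$ matrix. The pencil $\mu\mapsto\mathcal A(U^{\mathrm H}\mu)$ has eigenvalues $U\lambda_{(i)}$ and matrices $UG_i$, so it has the same $K$. The coefficients of its parameters have norm at most $\sqrt2$. For almost every $U$, step (iii) at the point $U\lambda$ gives
$$
1/\sigma\le2\sqrt2\,K^{2-1/\ell}\sum_i\frac1{|e_1^{\mathrm T}U(\lambda-\lambda_{(i)})|}.
$$
For Haar distributed $U$ and $d\ne0$, the ratio $|e_1^{\mathrm T}Ud|^2/\|d\|^2$ is uniform on $[0,1]$. The mean of $1/|e_1^{\mathrm T}Ud|$ is therefore $2/\|d\|$. Averaging finishes the proof. ∎

### 3.2 Lower bound

Our examples scale the first parameter and the last row by a small number $s$. Each scaling can increase the condition numbers by a factor $1/s$. We arrange that the two factors do not multiply at first order.

**Definition 4.** A nondegenerate rMEP with $m\ge2$ is *shielded* if the $(1,k)$ entry of every $G_i$ is zero. Equivalently, at every eigenpair, (1) with $f\in\operatorname{span}(e_k)$ forces $\delta_1=0$.

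**Lemma 2.** Let $\mathcal A$ be shielded, let $0<s\le1$, and put
$$
\mathcal A_s(\lambda)=\operatorname{diag}(1,\dots,1,s)\;\mathcal A(s\lambda_1,\lambda_2,\dots,\lambda_m).
$$
Then $\mathcal A_s$ is nondegenerate and $K(\mathcal A_s)\le K(\mathcal A)/s$. If $\mathcal A$ is normalized, then so is $\mathcal A_s$, and $K(\mathcal A_s)\ge1/s$.

*Proof.* The eigenvectors are unchanged, and the first coordinate of each eigenvalue is divided by $s$. The new matrix $G_i^s$ arises from $G_i$ by dividing the first row and the last column by $s$. Partitioning off that row and column gives
$$
G_i=\begin{bmatrix}g&0\\H&h\end{bmatrix},\qquad sG_i^s=\begin{bmatrix}g&0\\sH&h\end{bmatrix}=sG_i+(1-s)\begin{bmatrix}g&0\\0&h\end{bmatrix}.
$$
The last matrix has norm $\max(\|g\|,\|h\|)\le\|G_i\|$, so $\|G_i^s\|\le\|G_i\|/s$. If $\mathcal A$ is normalized, the first column of each new auxiliary matrix has norm at most $s$, which gives $K(\mathcal A_s)\ge1/s$. ∎

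We apply the lemma to a bidiagonal pencil of the type used as a homotopy start system in [9, Section 3.1.1].

**Example 2.** Consider the normalized $(\ell+1)\times\ell$ pencil
$$
\mathcal A(\lambda)=\begin{bmatrix}\lambda_1-1&&\\ \lambda_2-1&\ddots&\\ &\ddots&\lambda_1-\ell\\ &&\lambda_2-\ell\end{bmatrix}.
$$
Let $\lambda=(a,b)$ with integers $1\le a\le b\le\ell$. The top square block is triangular with exactly one zero on its diagonal, so the rank is at least $\ell-1$. The two-term recurrences produce:

- a right null vector $z$ whose nonzero entries are exactly those in positions $a,\dots,b$;
- a left null row vector $y$ supported in positions $1,\dots,a$, with entry $1$ in position $a$;
- a left null row vector $y'$ supported in positions $b+1,\dots,\ell+1$, with entry $1$ in position $b+1$.

Comparing supports shows that $yJ(z)$ is a nonzero multiple of $e_1^{\mathrm T}$ and that $y'J(z)$ is a nonzero multiple of $e_2^{\mathrm T}$. All $N=\ell(\ell+1)/2$ of these eigenvalues are thus simple. The first row of the corresponding $G_i$ is a multiple of $y$, whose last entry is zero. The problem is shielded.

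**Theorem 3.** For every $\ell\ge1$, we have $\alpha(\ell,2)=2-1/\ell$.

*Proof.* Theorem 2 gives the upper bound. For the lower bound, apply Lemma 2 to Example 2. Put $t=s^{1/\ell}$ and $\delta=(1,s/t)$, and let $x$ have entries $(-t)^{\ell-c}$ for $c=1,\dots,\ell$.

The matrix $\mathcal A_s(\delta)-\mathcal A_s(0)$ has diagonal entries $s$ and subdiagonal entries $s/t$, except that the last subdiagonal entry is $s^2/t$. Its rows $2,\dots,\ell$ annihilate $x$. Its first and last rows both give values of modulus $s^{2-1/\ell}$. Since $\|x\|\ge1$, we have for $T>0$
$$
\sigma_{\min}(\mathcal A_s(T\delta))\le\sqrt2\,Ts^{2-1/\ell}+\|A_0\|,\qquad \operatorname{dist}(T\delta,\Lambda(\mathcal A_s))\ge T-\ell/s .
$$
Letting $T\to\infty$ and using Lemma 2 gives
$$
\beta(\mathcal A_s)\ge\frac{s^{-(2-1/\ell)}}{\sqrt2}\ge\frac1{\sqrt2}\left(\frac{K(\mathcal A_s)}{K(\mathcal A)}\right)^{2-1/\ell}.
$$
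Here $K(\mathcal A)$ depends only on $\ell$, and $K(\mathcal A_s)\to\infty$ as $s\to0$. ∎

## 4 Three or more parameters

### 4.1 A quadratic lower bound

Deleting the last row of an rMEP leaves a curve of solutions. We choose the problem so that $\lambda_1$ is nonconstant on this curve but has a critical point at every eigenvalue.

**Lemma 3.** For all $\ell\ge2$ and $m\ge3$, there are a shielded rMEP $\mathcal A$, a point $\mu\in\mathbb C^m$, and a vector $x\ne0$ such that
$$
\mathcal A(\mu)x\in\operatorname{span}(e_k)\qquad\text{and}\qquad\mu_1\ne\lambda_{(i),1}\ \text{ for all }i .
$$

*Proof.* We treat $\ell=2$ here. Appendix A gives the step from $\ell$ to $\ell+1$. With $\nu=(m-\lambda_m)/(m-1)$, put
$$
\mathcal A(\lambda)=\begin{bmatrix}\lambda_1&-\nu\\ \lambda_2&-\lambda_1\\ \vdots&\vdots\\ \lambda_m&-\lambda_{m-1}\\ \lambda_m-1&0\end{bmatrix}. \tag{6}
$$
We examine (1) with $f=ce_k$, and write $\delta_0=-\delta_m/(m-1)$ for the variation of $\nu$.

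For $\zeta^m=1$, the point $(\zeta,\zeta^2,\dots,\zeta^m)$ is an eigenvalue with eigenvector $(1,\zeta)^{\mathrm T}$. Modulo this eigenvector, we may take $w=(0,\zeta\omega)^{\mathrm T}$. Equation (1) becomes
$$
\delta_a-\zeta\delta_{a-1}=\zeta^a\omega\quad(1\le a\le m),\qquad\delta_m=c .
$$
Thus $\delta_a=\zeta^a(\delta_0+a\omega)$. For $a=m$, this gives $\omega=-\delta_0$, and hence $\delta_1=0$. If $c=0$, then $\delta_0=\omega=0$ and $\delta=0$.

The point $(0,\dots,0,m)$ is an eigenvalue with eigenvector $(0,1)^{\mathrm T}$. With $w=(\omega,0)^{\mathrm T}$, equation (1) becomes
$$
\delta_0=\dots=\delta_{m-2}=0,\qquad\delta_{m-1}=m\omega,\qquad(m-1)\omega=c .
$$
Since $m\ge3$, we have $\delta_1=0$. Again, $c=0$ forces $\omega=0$ and $\delta=0$.

We have found $N=m+1$ simple eigenvalues, and the problem is shielded.

Finally, let $\mu_a=mt^a/(t^m+m-1)$ and $x=(1,t)^{\mathrm T}$. Then $\nu=m/(t^m+m-1)$, so the first $m$ rows of $\mathcal A(\mu)$ annihilate $x$. For $t=1/2$ we have $1/2<\mu_1<3/4$, while every $|\lambda_{(i),1}|$ is $0$ or $1$. ∎

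**Theorem 4.** For all $\ell\ge2$ and $m\ge3$, we have $\alpha(\ell,m)\ge2$.

*Proof.* Multiply the pencil of Lemma 3 by a constant to normalize it, and take $\|x\|=1$. Write $\mathcal A(\mu)x=\rho e_k$ and $d=\min_i|\mu_1-\lambda_{(i),1}|>0$. Lemma 1 shows that $\rho\ne0$.

At the point $(\mu_1/s,\mu_2,\dots,\mu_m)$, the smallest singular value of $\mathcal A_s$ is at most $s|\rho|$. The distance from this point to the spectrum of $\mathcal A_s$ is at least $d/s$. By Lemma 2,
$$
\beta(\mathcal A_s)\ge\frac d{|\rho|s^2}\ge\frac d{|\rho|}\left(\frac{K(\mathcal A_s)}{K(\mathcal A)}\right)^2,
$$
and $K(\mathcal A_s)\to\infty$ as $s\to0$. ∎

**Example 3.** For (6) with $m=3$, solving (1) at $(1,1,1)$ and at $(0,0,3)$ gives
$$
G=\sqrt2\begin{bmatrix}\frac23&-\frac13&-\frac13&0\\[2pt] \frac13&\frac13&-\frac23&\frac12\\[2pt] 0&0&0&1\end{bmatrix}\qquad\text{and}\qquad G=\begin{bmatrix}0&-1&0&0\\ 0&0&-1&\frac32\\ 2&0&0&0\end{bmatrix},
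$$
respectively. The matrices at the other two eigenvalues differ from the first by diagonal unitary factors. All four have Frobenius norm less than $3$.

The pencil of Example 1 is $\mathcal C_s(\lambda)=s\mathcal A_s(\lambda/s)$, which has the same auxiliary matrices as $\mathcal A_s$. Hence $K(\mathcal C_s)\le3/s$.

### 4.2 Two columns

**Theorem 5.** A normalized nondegenerate rMEP with $\ell=2$ satisfies $\beta\le4m^{3/2}K^2$. Consequently, $\alpha(2,m)=2$ for all $m\ge3$.

*Proof.* Write $[x,y]=\det[x\ \ y]$ for $x,y\in\mathbb C^2$. There are nonzero vectors $w_j$ such that $\mathcal A(\lambda_{(j)})x=[x,z_j]\,w_j$ for all $x$. For $i\ne j$ we have $[z_i,z_j]\ne0$, because $p_i(z_i)=1$ and $p_i(z_j)=0$. Equation (3) gives
$$
G_iw_i=0,\qquad G_iw_j=\frac{\lambda_{(j)}-\lambda_{(i)}}{[z_i,z_j]}\quad(j\ne i). \tag{7}
$$

Let $P_j=I-J(z_j)G_j$, so that $\|P_j\|\le1+\sqrt mK\le2\sqrt mK$ and $P_jw_j=w_j$. For $n\ne j$, equation (7) gives
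$$
J(z_j)G_jw_n=\frac{\mathcal A(\lambda_{(n)})z_j}{[z_j,z_n]}=w_n,
$$
so $P_jw_n=0$. In particular, the $w_j$ are linearly independent.

It follows that the $m+1$ eigenvalues are affinely independent. Indeed, if $\sum_jc_j=0$ and $\sum_jc_j\lambda_{(j)}=0$, then $\sum_jc_j[x,z_j]w_j=0$ for all $x$, so every $c_j$ vanishes.

Write a given $\lambda$ as $\sum_jc_j\lambda_{(j)}$ with $\sum_jc_j=1$. For a unit vector $x$, the residual is
$$
r=\mathcal A(\lambda)x=\sum_jc_j[x,z_j]\,w_j .
$$
Choose $i$ to minimize $|[x,z_i]|$. The identity $[z_i,z_j]x=[x,z_j]z_i+[z_i,x]z_j$ gives $|[z_i,z_j]|\le2|[x,z_j]|$. For $j\ne i$, equation (7) gives
$$
G_iP_jr=\frac{[x,z_j]}{[z_i,z_j]}\;c_j\,(\lambda_{(j)}-\lambda_{(i)}).
$$
Therefore $|c_j|\,\|\lambda_{(j)}-\lambda_{(i)}\|\le4\sqrt mK^2\|r\|$. Summing over the $m$ indices $j\ne i$ yields $\|\lambda-\lambda_{(i)}\|\le4m^{3/2}K^2\|r\|$, which proves the bound. Theorem 4 supplies the matching lower bound. ∎

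## 5 Coupled square problems

A coupled square problem consists of $m$ pencils $\mathcal Q_j(\lambda)=V_{j0}+\sum_a\lambda_aV_{ja}$ of sizes $n_j\times n_j$. Its eigenvalues are the points where all $m$ pencils are singular.

We call the problem *normalized* if $\|V_{ja}\|\le1$ for $a\ge1$. We call it *nondegenerate* if it has $M=n_1\cdots n_m$ distinct eigenvalues at which each pencil has corank one and $B=[y_j^{\mathrm H}V_{ja}z_j]_{j,a}$ is nonsingular. Here $y_j$ and $z_j$ are unit left and right null vectors.

Define $K$ and $\beta$ as before, with $\sigma(\lambda)=\max_j\sigma_{\min}(\mathcal Q_j(\lambda))$ in place of $\sigma_{\min}$. Up to weights and the choice of norm, $\|B^{-1}\|$ and $\sigma(\lambda)$ are the condition number and backward error of [7].

**Theorem 6.** Every normalized nondegenerate coupled square problem satisfies $\beta\le m^{(m+1)/2}MK^m$. For the sizes $n_j=2^{j-1}$, there are such problems with $K$ arbitrarily large and $\beta\ge c_mK^m$, where $c_m>0$ depends only on $m$.

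*Proof.* For the upper bound, let $y_{ij}$ be the left null vectors at $\lambda_{(i)}$. For $x=(x_1,\dots,x_m)$, put $H_i(x)=[y_{ij}^{\mathrm H}V_{ja}x_j]_{j,a}$. Then
$$
H_i(x)(\lambda-\lambda_{(i)})=\big(y_{ij}^{\mathrm H}\mathcal Q_j(\lambda)x_j\big)_{j=1}^m .
$$
As in Lemma 1, the $M$ forms $p_i=\det H_i/\det B_i$ are a basis of the multilinear forms, dual to evaluation at the eigenvectors. Expanding $x'\mapsto\prod_jx_j^{\mathrm H}x_j'$ gives $\sum_i|p_i(x)|\ge1$ for unit vectors $x_j$.

Choose each $x_j$ to minimize $\|\mathcal Q_j(\lambda)x_j\|$. The columns of $H_i(x)$ have norm at most $\sqrt m$, so
$$
|\det H_i(x)|\,\|\lambda-\lambda_{(i)}\|_\infty\le m^{m/2}\sigma(\lambda).
$$
The upper bound follows as in Theorem 1.

For the lower bound, let $\pi_j(t)=\prod_{c=1}^{n_j}(t-c)$ and $\mathcal R_1(v)=v_1-1$. For $j\ge2$, let $\mathcal R_j(v)$ have the entry $v_j-c$ in position $(c,c)$ and the entry $v_{j-1}-\lceil c/2\rceil$ in position $(c,c+1)$. Here $c=1,\dots,n_j$, column indices are taken modulo $n_j$, and all other entries are zero. Since $n_j$ is even,
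$$
\det\mathcal R_j(v)=\pi_j(v_j)-\pi_{j-1}(v_{j-1})^2 .
$$

The common zeros of the determinants are the $M$ points of the grid $\prod_j\{1,\dots,n_j\}$. At each of them, the Jacobian of the determinants is diagonal and nonsingular. By Jacobi's formula, each $\mathcal R_j$ has corank one there, and the rows of $B$ are nonzero multiples of the rows of this Jacobian. Thus $B$ is diagonal and nonsingular. Let $K_1$ be the value of $K$ for this problem.

Now put
$$
\mathcal Q_j(\lambda)=s^{1-j}\,\mathcal R_j(s\lambda_1,s^2\lambda_2,\dots,s^m\lambda_m).
$$
Then $V_{jj}=sI$, the matrix $V_{j,j-1}$ is a permutation matrix for $j\ge2$, and the other coefficients of the parameters vanish. The problem is normalized. Each diagonal matrix $B$ is multiplied by $s$, so $K=K_1/s$.

Set $v_m=0$, and choose $v_{m-1},\dots,v_1\in\mathbb C$ successively so that $\det\mathcal R_j(v)=0$ for all $j\ge2$. Since $v$ is not a grid point, $v_1\ne1$. At the point with coordinates $\lambda_j=v_j/s^j$, we have $\sigma(\lambda)=|v_1-1|$, and the distance to the spectrum is at least $s^{-m}$. Hence $\beta\ge(K/K_1)^m/|v_1-1|$. ∎

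## 6 Conclusion and future work

The condition numbers of [13] describe the pseudospectrum of a fixed problem as $\epsilon\to0$. Once $\ell\ge2$ and $m\ge2$, this description cannot be improved to a uniform bound that is linear in the largest condition number. For normalized nondegenerate problems, the sharp exponent is $2-1/\ell$ for two parameters, and $2$ for two columns with at least three parameters. Coupled square problems can require the exponent $m$.

The main open question is the value of $\alpha(\ell,m)$ for $\ell,m\ge3$. We do not know whether it ever exceeds $2$, and $\ell=m=3$ is the smallest open format. We have also not optimized the factors that depend on the dimensions.

## References

1. F. V. Atkinson. *Multiparameter Eigenvalue Problems*. Academic Press, 1972.
2. F. L. Bauer and C. T. Fike. Norms and exclusion theorems. *Numer. Math.* 2:137–141, 1960.
3. G. Felder and T. Willwacher. Jointly orthogonal polynomials. *J. Lond. Math. Soc.* 91, 2015.
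4. F. R. Gantmacher. *The Theory of Matrices*, Vol. 2, Chapter XII. Chelsea, 1959.
5. E. Graf and A. Townsend. Numerical instability of algebraic rootfinding methods. arXiv:2408.02805.
6. M. E. Hochstenbach, T. Košir, and B. Plestenjak. Numerical methods for rectangular multiparameter eigenvalue problems, with applications to finding optimal ARMA and LTI models. arXiv:2212.01867.
7. M. E. Hochstenbach and B. Plestenjak. Backward error, condition numbers, and pseudospectra for the multiparameter eigenvalue problem. *Linear Algebra Appl.* 375:63–81, 2003.
8. V. Noferini and A. Townsend. Numerical instability of resultant methods for multidimensional rootfinding. *SIAM J. Numer. Anal.* 54:719–743, 2016.
9. B. Plestenjak and C. Vermeersch. Homotopy for rectangular multiparameter eigenvalue problems. arXiv:2610.15040.
10. B. Shapiro and M. Shapiro. On eigenvalues of rectangular matrices. *Proc. Steklov Inst. Math.* 267:248–255, 2009.
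11. A. J. Sommese and C. W. Wampler. *The Numerical Solution of Systems of Polynomials Arising in Engineering and Science*. World Scientific, 2005.
12. L. N. Trefethen and M. Embree. *Spectra and Pseudospectra*. Princeton University Press, 2005.
13. C. Vermeersch, S. De, and B. De Moor. Rectangular multispectral perturbation theory. arXiv:2605.21013.

## Appendix A: On adding a column

We complete the proof of Lemma 3. Let $\mathcal A$, $\mu$, and $x$ satisfy the lemma for $\ell$ columns. Choose $\theta$ different from $\mu_1$ and from all $\lambda_{(i),1}$, and put
$$
\mathcal A^+(\lambda)=\begin{bmatrix}\lambda_1-\theta&0\\ c(\lambda)&\mathcal A(\lambda)\end{bmatrix},\qquad c(\lambda)=c_0+\sum_{a=2}^m\lambda_ac_a\in\mathbb C^k .
$$

Each old eigenvalue remains an eigenvalue, with eigenvector $(0,z_i)$. In (1) with $f\in\operatorname{span}(e_{k+1})$, the first row forces the first entry of $w$ to vanish. The remaining rows are the old linearized equation. Hence these eigenvalues are simple and have $\delta_1=0$.

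Further eigenpairs have $\lambda_1=\theta$ and eigenvector $(1,z)$, where
$$
c(\lambda)+\mathcal A(\lambda)z=0. \tag{8}
$$
These are $k$ equations in the $k$ unknowns $\lambda_2,\dots,\lambda_m$ and $z$. Homogenizing with variables $\lambda_0$ and $z_0$ gives $k$ bilinear equations on $\mathbb P^{m-1}\times\mathbb P^\ell$.

There is no solution with $z_0=0$, by Lemma 1 and the choice of $\theta$. A solution with $z_0=1$ and $\lambda_0=0$ satisfies $\sum_{a\ge2}\lambda_a(c_a+A_az)=0$. The candidates range over $\mathbb P^{m-2}\times\mathbb C^\ell$, which has dimension $k-1$, and each imposes $k$ independent affine conditions on $c_2,\dots,c_m$. A generic choice of these vectors therefore excludes all such solutions.

By Sard's theorem, we can then choose $c_0$ so that the Jacobian of (8) is nonsingular at every solution. The multihomogeneous Bézout theorem [11] states that $k$ bilinear equations on $\mathbb P^{m-1}\times\mathbb P^\ell$ with only isolated solutions have $\binom k{m-1}$ solutions, counted with multiplicity. Thus (8) has exactly that many distinct solutions.

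At each of them, the first row of (1) with $f\in\operatorname{span}(e_{k+1})$ gives $\delta_1=0$. The nonsingular Jacobian then shows that the eigenvalue is simple. In particular, distinct solutions give distinct eigenvalues.

Altogether, $\mathcal A^+$ has $\binom km+\binom k{m-1}=\binom{k+1}m$ simple eigenvalues and is shielded. The point $\mu$ and the vector $(0,x)$ satisfy the remaining requirements. ∎

## Appendix B: On absolute and relative errors

In [13], absolute perturbations use $\|E_a\|=1$ and relative perturbations use $E_a=A_a$. The relative condition number also carries a factor $1/\|\lambda^\circ\|$. Neither choice restores a linear bound.

Fix $\lambda^*\ne0$, and for $h>0$ consider the pencil $h\,\mathcal A((\lambda-\lambda^*)/h)$. It has the same $A_1,\dots,A_m$ and the same auxiliary matrices as $\mathcal A$. A point $\lambda\notin\Lambda$ corresponds to $\lambda^*+h\lambda$, where both the smallest singular value and the distance to the spectrum are multiplied by $h$.

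As $h\to0$, this point and all eigenvalues tend to $\lambda^*$, so their weights $\gamma$ have a common positive limit. In either convention, the backward error tends to zero and
$$
\frac{\text{forward error}}{\text{largest condition number}\times\text{backward error}}\longrightarrow\frac{\operatorname{dist}(\lambda,\Lambda)}{K\,\sigma_{\min}(\mathcal A(\lambda))}.
$$
By Theorems 3 and 4, the right-hand side is unbounded in every format with $\ell,m\ge2$.

For relative perturbations, even bounded condition numbers give no uniform guarantee.

**Example 4.** Consider the shifted pencil $\mathcal C_s(\lambda_1-2,\lambda_2,\lambda_3)$ from Example 1. Its coefficients satisfy
$$
\|A_0\|\le3.5s,\qquad\|A_1\|=s,\qquad\|A_2\|=1,\qquad\|A_3\|\le\sqrt2 .
$$
Every eigenvalue has norm at least $1$ and relative weight $\gamma\le12s$. Since $K\le3/s$, all four relative condition numbers are at most $36$, for every $s\in(0,1]$.

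At the point $(2.6,\,1.2s,\,2.4s)$, we have $\sigma_{\min}\le1.4s^2$ and $\gamma\ge2.6s$. Its relative backward error is thus less than $s$, yet its distance to the spectrum is at least $0.4$.
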